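\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\full}{\mathrm{full}}

\title{The Value of Error Quantification:\\ A Rate--Distortion Law for Online Conformal Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction intervals for time series must remain calibrated when forecast errors are dependent. Many online conformal methods achieve this from miscoverage indicators alone. Recent methods also use the distance between the score and the threshold, and report narrower intervals. We determine how much is lost by discarding that distance. For every joint law of the residuals, the smallest average width attainable from indicators at miscoverage $\alpha$ lies, up to a factor $1+\varepsilon$, between the values of one distortion--rate function at rates of order $\alpha\log(1/\alpha)$ and $\varepsilon^2\alpha$. The logarithmic gap cannot be removed. A single deterministic algorithm attains the upper bound on all integrable stationary ergodic processes and controls long-run miscoverage on adversarial sequences. As $\alpha\to0$, the limiting width from indicators is determined by the zero-entropy part of a stationary process. For nondeterministic Gaussian residuals, error quantification reduces the squared width by the ratio of the arithmetic to the geometric mean of the spectral density. For Gaussian random walks, it reduces the width from order $\alpha^{-1/2}$ to order $\sqrt{\log(1/\alpha)}$. In both cases the gain comes from the errors on covered rounds, and the sizes of the misses do not help.
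\end{abstract}

\section{Introduction}

Forecasts in finance, energy and climate are usually reported with an interval. A useful interval contains the outcome at the advertised frequency and is as narrow as that frequency permits. These goals are hard to combine in time series, because the errors of a black-box forecaster often drift and stay correlated over long periods.

Conformal inference \citep{vovk} addresses the first goal for exchangeable data, and online conformal inference \citep{gibbs} extends it to arbitrary sequences. A typical online method raises a threshold after a miss and lowers it after a cover, so its only input is the sequence of miscoverage indicators. \citet{wu} argued that this input is too coarse. Their Error-quantified Conformal Inference (ECI) also feeds back the \emph{error}, meaning the difference between the score and the threshold, and gives narrower intervals in experiments. Their theorems concern coverage, which leaves the premise of the method open. Is there a width that no use of indicators can beat? If there is, what determines it, and how far below it can error quantification go?

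In this paper, we answer these questions. A method that misses a fraction $\alpha$ of the rounds receives only about $\alpha\log(1/\alpha)$ nats per round from its indicators. Its intervals are therefore a low-rate compression of the residuals. Our main result is that this is essentially the only obstruction. Any band of intervals that can be described with a small multiple of $\alpha$ nats per round, and that misses equally rarely, can be matched online from indicators. This holds even if the band is chosen \emph{after seeing the whole series}. Our contributions are the following.

\begin{itemize}
\item We characterize the optimal width under indicator feedback by a distortion--rate function, for every horizon and every joint law of the residuals (Theorem~\ref{thm:law}). The lower bound applies to all indicator-driven methods, including those that know the law. The two bounds differ by a logarithmic factor in the level, and we show that this factor is necessary.
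\item We construct a deterministic method that attains the upper bound without knowing the law. It does so almost surely on every integrable stationary ergodic process, and it controls long-run miscoverage on every sequence of polynomial growth (Theorem~\ref{thm:universal}).
\item We compute the value of error quantification. We obtain exact high-confidence limits for all stationary ergodic processes, exact leading constants for Gaussian processes, and sharp orders for fractional Brownian drift (Theorems~\ref{thm:pinsker}--\ref{thm:fbm}). In the last two settings, observing errors only on covered rounds recovers the whole gain, while observing them only on missed rounds recovers none of it.
\end{itemize}

\section{Background and problem setup}

\subsection{Conformal inference for sequential data}

Online gradient descent (OGD) on the quantile loss \citep{pid}, its scale-free and decaying-step versions \citep{bhatnagar,decay}, and the betting method of \citet{podkopaev} are driven by indicators. Scorecasting \citep{pid}, ECI and the dual-feedback method of \citet{du} also use the values of the scores. The last two papers support their gains in width empirically.

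\citet{zaffran} study the width of one algorithm, adaptive conformal inference, under exchangeable and AR(1) scores. \citet{srinivas} proves tight bounds against the best \emph{fixed} interval under full feedback. \citet{liu} show convergence to the oracle width for i.i.d.\ scores. \citet{liang} and \citet{gui} obtain minimax rates for training-conditional coverage. These results do not compare the two kinds of feedback under general dependence. To our knowledge, the optimal width under indicator feedback has not been characterized for dependent residuals.

\subsection{Prediction with limited information}

Several of our tools are classical. Bounding tracking accuracy by the entropy of the feedback is the idea behind data-rate theorems in control \citep{nair,tatikonda}. For finite alphabets, the link between few mistakes and short descriptions appears in \citet{feder} and \citet{bendavid}. Our algorithm adapts weighted majority \citep{littlestone}, and its analysis uses the PAC-Bayesian variational inequality \citep{catoni}. The new step is to control width and miscoverage together, against a noncausal lossy description, without observing which experts covered. Entropy bounds for prediction from the full past are given by \citet{fang}. The random-walk exponent in Theorem~\ref{thm:fbm} parallels event-triggered sampling \citep{astrom}.

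\subsection{Problem setup}

Let $r_t=Y_t-\hat f_t(X_t)$ be the residual of an arbitrary base forecaster. Before round $t$, a method chooses thresholds $(L_t,U_t)\in\mathbb R^2$ and reports $\hat f_t(X_t)+C_t$, where $C_t=[L_t,U_t]$. The interval is empty if $L_t>U_t$. Its width is $|C_t|=(U_t-L_t)_+$, and $\err_t=\one\{r_t\notin C_t\}$. The indicators are
\[
b_t=\big(\one\{r_t<L_t\},\ \one\{r_t>U_t\}\big),
\]
so $\err_t=1$ exactly when $b_t\ne(0,0)$. This is the two-sided protocol used in the experiments of \citet{wu}.

The thresholds are measurable functions of past feedback and of an independent random seed. Since the method knows its thresholds, observing the error is equivalent to observing $r_t$. We compare four kinds of feedback:
\begin{center}
\begin{tabular}{ll}
\hline
$\ind$ & $b_t$ only\\
$\miss$ & $b_t$, and also $r_t$ when $\err_t=1$\\
$\cov$ & $b_t$, and also $r_t$ when $\err_t=0$\\
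$\full$ & $r_t$ on every round\\
\hline
\end{tabular}
\end{center}
Running OGD or any of its variants above on each side gives an $\ind$ method. ECI is a $\full$ method, as is any rule that recomputes quantiles or learning rates from past scores.

For a law of the residuals and a feedback type $F$, define
\begin{equation}\label{eq:W}
W_T^F(\alpha)=\inf\Big\{\frac1T\sum_{t=1}^T\E|C_t|\ :\ \frac1T\sum_{t=1}^T\E\,\err_t\le\alpha\Big\},\qquad W^F(\alpha)=\limsup_{T\to\infty}W_T^F(\alpha).
\end{equation}
The infimum is over all methods with feedback $F$, which may depend on the law and on $T$. A method with long-run miscoverage $\alpha$ is feasible at every level $\alpha'>\alpha$ for large $T$, so lower bounds on $W^F$ apply to it.

For independent residuals the four values coincide, because the past can be simulated from the seed. Thus differences between them measure the use of temporal dependence, and persist even when the law is known.

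\section{Optimal inference from miscoverage indicators}

\subsection{Following a band by refutation}

A \emph{band} is a sequence $J=(J_1,\dots,J_T)$ of intervals $J_t=[l_t,u_t]$, with the same conventions as for $C_t$. Write $\Ent$ for entropy and $\MI$ for mutual information, in nats. Define
\begin{equation}\label{eq:Delta}
\Delta_T(R,\beta)=\inf\Big\{\frac1T\sum_{t=1}^T\E|J_t|\ :\ \MI(r_{1:T};J)\le RT,\quad \frac1T\sum_{t=1}^T\PP(r_t\notin J_t)\le\beta\Big\},
\end{equation}
and $\Delta=\limsup_T\Delta_T$. The infimum is over all random bands jointly distributed with $r_{1:T}$. This is a distortion--rate function in the sense of Shannon \citep{berger}. It has no causality constraint: $J_t$ may depend on $r_t$ and on the future.

Algorithm~\ref{alg} keeps a weight on every band. It usually cannot tell whether a band covered $r_t$. However, when $r_t>U_t$, every band with $u_t\le U_t$ is known to have missed, and we call such a band \emph{refuted}. The algorithm places each threshold so that a miss refutes at least a fraction $\delta$ of the weight. At the same time, a fraction $1-2\delta$ of the weight lies on intervals at least as wide as $C_t$. Both misses and width can therefore be charged to the loss of weight.

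\begin{algorithm}[ht]
\caption{Refutation-weighted Conformal Inference (RCI)}\label{alg}
\begin{algorithmic}[1]
\Require prior $\nu_1=\pi$ on bands, $\delta\in(0,1/8]$, price of width $\mu>0$
\For{$t=1,\dots,T$}
\State $U_t\gets\inf\{x:\nu_t(u_t\le x)\ge\delta\}$ and $L_t\gets\sup\{x:\nu_t(l_t\ge x)\ge\delta\}$
\State If $\mu(U_t-L_t)>\delta$, reset $U_t\gets L_t$
\State Output $C_t=[L_t,U_t]$ and observe $b_t$
\State $d_t(J)\gets\one\{r_t>U_t\ge u_t\ \text{ or }\ r_t<L_t\le l_t\}$
\State $\nu_{t+1}(dJ)\propto\exp\{-\mu|J_t|-d_t(J)\}\,\nu_t(dJ)$
\EndFor
\end{algorithmic}
\end{algorithm}

Line 3 gives up a round when the proposed interval would cost more than a miss. Line 5 depends on $r_t$ only through $b_t$.

\subsection{A universal version}\label{sec:universal}

To remove the choice of $\pi$ and $\mu$, fix $\varepsilon\in(0,1]$ and divide time into consecutive blocks, with block $k$ of length $k$. In block $k$, restart RCI with $\delta=\varepsilon/8$, price $\mu_k=\delta\alpha/(4w_k)$, and the prior $\pi_k$ described below. If $m_k$ is the fraction of misses in the block, update the scale by
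\begin{equation}\label{eq:scale}
w_1=1,\qquad w_{k+1}=\max\big\{w_k\,e^{m_k-\alpha},\ 1/(k+1)\big\}.
\end{equation}
The prior $\pi_k$ gives mass $1/2$ to each of two families.

\textbf{Constant bands.} Draw an integer $M\ge1$ with probability $1/(M(M+1))$ and use $[-M,M]$ throughout the block.

\textbf{Concatenated bands.} Draw a triple $(n,j,p)$, where $0\le j<n$ are integers and $p$ is a finitely supported law on bands of length $n$, with rational probabilities and endpoints. The triples form a countable set, and we use one fixed distribution that charges all of them. Skip $j$ rounds, then fill as many consecutive segments of length $n$ as fit with independent draws from $p$. Use $[0,0]$ on the remaining rounds, of which there are fewer than $2n$.

We call the resulting method \emph{universal RCI}. It is deterministic and depends only on $\alpha$ and $\varepsilon$.

\subsection{Distribution-free guarantees}

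All proofs are in Appendix~\ref{app}. Throughout, $\alpha\in(0,1/2]$, $\varepsilon\in(0,1]$, and
\[
R_\alpha=\alpha\log\frac3\alpha+(1-\alpha)\log\frac1{1-\alpha},\qquad \gamma=\frac{\varepsilon^2\alpha}{512}.
\]

\begin{theorem}[Rate--distortion law]\label{thm:law}
For every $T$ and every joint law of $r_1,\dots,r_T$,
\begin{equation}\label{eq:law}
\Delta_T(R_\alpha,\alpha)\ \le\ W_T^{\ind}(\alpha)\ \le\ (1+\varepsilon)\,\Delta_T(\gamma,\gamma).
\end{equation}
Moreover, if $n\ge2$, $k=2^n-1$ and $k$ divides $T$, there are two laws with the same function $\Delta_T$ such that $W_T^{\ind}(1/k)=0$ for the first, while $W_T^{\ind}(\alpha)>0$ for all $\alpha<n/(2k)$ for the second.
\end{theorem}

The theorem assumes no stationarity, mixing or moment condition. By its second part, no bound in terms of $\Delta_T$ can close the gap of order $\log(1/\alpha)$ between the two rates.

The same proof gives two extensions. If each miss reveals $s$ further bits of any kind, the lower bound holds at rate $R_\alpha+\alpha s\log2$. So recording each miss to $O(\log(1/\alpha))$ bits changes the law only in its constants. Also, \eqref{eq:law} holds for a single threshold $q_t$ on any nonnegative score, with size $(q_t)_+$: take $r_t$ to be the score and fix all lower endpoints at zero.

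The next result shows that knowledge of the law is unnecessary.

\begin{theorem}\label{thm:universal}
Universal RCI has both of the following properties.
\begin{enumerate}
\item[(i)] On every sequence with $|r_t|=O(t^s)$ for some $s$, it satisfies $\sum_{t=1}^T\err_t\le\alpha T+O(\sqrt T\log T)$.
\item[(ii)] If $(r_t)$ is stationary and ergodic with $\E|r_1|<\infty$, then almost surely the bound in (i) holds and
\[
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T|C_t|\le(1+2\varepsilon)\,\Delta(\gamma,\gamma).
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:law}, $\Delta(\gamma,\gamma)\le W^{\ind}(\alpha')$ whenever $R_{\alpha'}\le\gamma$. Thus, at a logarithmic cost in the level, one algorithm competes with every indicator-driven method, including one designed for the true process.

\section{The value of error quantification}

We now compare the four kinds of feedback. Write $z_p$ for the $1-p/2$ quantile of the standard normal law, so that $z_p\sim\sqrt{2\log(1/p)}$ as $p\to0$.

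\subsection{Results for stationary residuals}

Let $(r_t)_{t\in\mathbb Z}$ be stationary and ergodic. Its \emph{Pinsker $\sigma$-field} $\Pi$ consists of the events whose shifted indicators form a process of zero entropy rate. Periodic and quasi-periodic components have zero entropy. In contrast, $\Pi$ is trivial for every stationary function of an i.i.d.\ sequence, which includes the usual ARMA and GARCH models. For a $\sigma$-field $\mathcal G$, let
\[
S(\mathcal G)=\E\big[\operatorname{diam}\operatorname{supp}\operatorname{Law}(r_0\mid\mathcal G)\big]\in[0,\infty].
\]

\begin{theorem}\label{thm:pinsker}
For every stationary ergodic process, with $\mathcal F^-=\sigma(r_t:t<0)$,
\[
\lim_{\alpha\to0}W^{\ind}(\alpha)=S(\Pi),\qquad \lim_{\alpha\to0}W^{\full}(\alpha)=S(\mathcal F^-).
\]
\end{theorem}

For example, let $r_t=ar_{t-1}+\xi_t$ with $|a|<1$ and $\xi_t$ i.i.d.\ uniform on $[-1,1]$. The two limits are $2/(1-|a|)$ and $2$. In the limit, no indicator-driven method improves on a constant interval.

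\subsection{Results for Gaussian residuals}

Let $(r_t)$ be centered, stationary and Gaussian, and let $f(\omega)\,d\omega/2\pi$ be the absolutely continuous part of its spectral measure. A singular part, such as seasonality, is allowed. Write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g$ and assume $\langle f\rangle>0$. For $x>0$, define
\[
v(x)=x\lambda,\qquad\text{where $\lambda>0$ solves }\ \langle\log(1+f/\lambda)\rangle=x.
\]

\begin{theorem}\label{thm:gauss}
(i) For every such process and every $\alpha\le1/4$,
\[
\sqrt{v(64R_\alpha)/8}\ \le\ W^{\ind}(\alpha)\ \le\ 2(1+\varepsilon)\,z_\gamma\sqrt{v(\gamma)}.
\]
(ii) If $\langle\log f\rangle>-\infty$, then as $\alpha\to0$,
\[
W^{\ind}(\alpha)\sim W^{\miss}(\alpha)\sim2z_\alpha\sqrt{\langle f\rangle},\qquad
W^{\cov}(\alpha)\sim W^{\full}(\alpha)\sim2z_\alpha\sqrt{\exp\langle\log f\rangle}.
\]
\end{theorem}

To leading order, indicators remove the singular part of the spectrum and nothing else. Error quantification gains the further factor $(\langle f\rangle/\exp\langle\log f\rangle)^{1/2}$, which exceeds one unless $f$ is constant almost everywhere. For an AR(1) process with coefficient $a$, the factor is $(1-a^2)^{-1/2}$.

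The separation also occurs at a fixed level such as $\alpha=0.1$. If $f$ vanishes on a set of positive measure, the one-step prediction variance is zero and $W^{\full}(\alpha)=0$. Part (i) nevertheless gives $W^{\ind}(\alpha)>0$.

\subsection{Results for drifting residuals}

Finally, let $r_t$ be fractional Brownian motion with index $H\in(0,1)$, observed at integer times. Thus $r_0=0$ and $\operatorname{Var}(r_t-r_s)=|t-s|^{2H}$. The case $H=1/2$ is the Gaussian random walk.

\begin{theorem}\label{thm:fbm}
As $\alpha\to0$, with constants depending only on $H$,
\[
W^{\ind}(\alpha)\asymp W^{\miss}(\alpha)\asymp\alpha^{-H},\qquad W^{\cov}(\alpha)\asymp W^{\full}(\alpha)\asymp\sqrt{\log(1/\alpha)}.
\]
\end{theorem}

The ECI update uses errors of both signs, but \citet{wu} motivate it by contrasting a near miss with a severe one. Theorems~\ref{thm:gauss} and~\ref{thm:fbm} locate the benefit on the covered rounds. A method that ignores the errors on those rounds learns almost nothing for stretches of about $1/\alpha$ rounds. It must then pay for a forecast over that horizon, however precisely it measures the miss that ends the stretch.

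\section{Conclusion}

The best width available from miscoverage indicators is governed by the distortion--rate function of the residuals at a rate close to $\alpha$. One deterministic algorithm attains this benchmark on all integrable stationary ergodic processes. Error quantification can improve on it by an unbounded factor, so the limitation identified by \citet{wu} cannot be removed by a better indicator-driven update.

Our results concern the best use of each kind of feedback, and do not assert that the particular ECI update attains $W^{\full}$. The constants in Theorem~\ref{thm:law} are not optimized, and universal RCI is not computationally efficient. Sharp constants at a fixed level remain open.

\appendix
\section{Proofs of main results}\label{app}

We use the Donsker--Varadhan inequality: for probability measures $Q,\pi$ and measurable $\psi\ge0$,
\begin{equation}\label{eq:DV}
-\log\int e^{-\psi}\,d\pi\le\int\psi\,dQ+\KL(Q\|\pi).
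\end{equation}
We also use the following \emph{rounding} of a random interval. Move its endpoints outward to a fine rational grid, and replace it by $[0,0]$ if an endpoint lies outside a large bounded range. The result takes finitely many values. Its mean width and miss probability exceed the original ones by arbitrarily little. By data processing, rounding does not increase mutual information.

\subsection{Propositions}

\begin{proposition}\label{prop:pot}
For a prior $\pi$ and a sequence $r_{1:T}$, let
\[
G(\mu)=-\log\int\exp\Big\{-\sum_{t=1}^T\big(\mu|J_t|+\one\{r_t\notin J_t\}\big)\Big\}\,\pi(dJ).
\]
Run RCI with $\mu=\delta\alpha/(4w)$, where $w>0$. On every sequence, its average width $\overline W$ and its fraction of misses $m$ satisfy
\begin{equation}\label{eq:pot}
(1-3\delta)\overline W+\frac{2w}{\alpha}\,m\le\frac{G(\mu)}{\mu T}.
\end{equation}
\end{proposition}

\begin{proof}
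Let $Z_t=\int e^{-\mu|J_t|-d_t(J)}\,d\nu_t$. We claim that
\begin{equation}\label{eq:step}
1-Z_t\ge(1-3\delta)\mu|C_t|+\tfrac\delta2\,\err_t.
\end{equation}
Let $L,U$ be the finite thresholds in line 2. By the definition of the quantiles,
\[
\nu_t(u_t<U)\le\delta\le\nu_t(u_t\le U),\qquad \nu_t(l_t>L)\le\delta\le\nu_t(l_t\ge L).
\]
Put $D=(U-L)_+$, $g=1-e^{-\mu D}$ and $A=\{J:|J_t|\ge D\}$. Then $\nu_t(A)\ge1-2\delta$. Pointwise in $J$,
\[
e^{-\mu|J_t|-d_t}\le(1-g\one_A)\big(1-(1-e^{-1})d_t\big)\le1-g\one_A-(1-e^{-1})(1-g)\,d_t.
\]
Integrating gives
\[
1-Z_t\ge(1-2\delta)g+(1-e^{-1})e^{-\mu D}\,\nu_t(d_t=1).
\]

(1) Suppose $\mu D\le\delta$. Then $|C_t|=D$ and $g\ge\mu D(1-\delta/2)$, so the first term is at least $(1-3\delta)\mu D$. A miss refutes all of $\{u_t\le U\}$ or all of $\{l_t\ge L\}$, so $\nu_t(d_t=1)\ge\delta\,\err_t$. Since $(1-e^{-1})e^{-1/8}>1/2$, \eqref{eq:step} follows.

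(2) Suppose $\mu D>\delta$. Then $|C_t|=0$, and the first term alone is at least $(1-2\delta)(1-e^{-\delta})\ge(1-3\delta)\delta\ge\delta/2$.

This proves the claim. A refuted band has missed, so $d_t(J)\le\one\{r_t\notin J_t\}$. Hence
\[
\prod_{t=1}^TZ_t=\int\exp\Big\{-\sum_{t=1}^T\big(\mu|J_t|+d_t(J)\big)\Big\}\,d\pi\ge e^{-G(\mu)}.
\]
Sum \eqref{eq:step} over $t$, use $1-Z_t\le-\log Z_t$, and divide by $\mu T$.
\end{proof}

\begin{proposition}\label{prop:info}
Every $\ind$ method that is feasible in \eqref{eq:W} satisfies $\MI(r_{1:T};C_{1:T})\le TR_\alpha$.
\end{proposition}

\begin{proof}
Let $\zeta$ be the seed and $p_t=\E\,\err_t$. The variable $b_t$ equals $(0,0)$ with probability $1-p_t$ and has three other values, so $\Ent(b_t)\le R_{p_t}$. The thresholds are functions of $(\zeta,b_{1:T})$, and $\zeta$ is independent of the residuals. Therefore
\[
\MI(r_{1:T};C_{1:T})\le\MI(r_{1:T};b_{1:T}\mid\zeta)\le\sum_t\Ent(b_t)\le TR_\alpha.
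\]
The last step holds because $p\mapsto R_p$ is concave on $[0,1]$ and increasing on $[0,3/4]$.
\end{proof}

\begin{proposition}\label{prop:horizon}
Let $k\ge1$ be an integer and $x,p>0$. Suppose that for every $t>k$, conditionally on $r_{1:t-k}$, every interval of width at most $x$ misses $r_t$ with probability at least $p$. Then
\[
W^{\miss}(\alpha)\ge x\,(1-2k\alpha/p).
\]
If $k=1$, the same bound holds for $W^{\full}(\alpha)$.
\end{proposition}

\begin{proof}
Take a feasible method. Let $C'_t$ be the interval it would output at time $t$ if rounds $t-k+1,\dots,t-1$ were all reported as covered. In both cases of the proposition, $C_t'$ is a function of $r_{1:t-k}$ and the seed.

Let $E_t$ be the event that one of the rounds $t-k+1,\dots,t$ is missed. Outside $E_t$ we have $r_t\in C_t=C'_t$. Hence
\[
p\,\PP(|C'_t|\le x)\le\PP(r_t\notin C'_t)\le\PP(E_t),
\]
and so $\PP(|C_t|\le x)\le\PP(E_t)/p+\PP(E_t)\le2\PP(E_t)/p$. Since $\sum_{t>k}\PP(E_t)\le k\alpha T$, the mean width is at least $x(1-k/T-2k\alpha/p)$. Let $T\to\infty$.
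\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}

\textbf{Lower bound.} By Proposition~\ref{prop:info}, the intervals of any feasible $\ind$ method form a feasible band for $\Delta_T(R_\alpha,\alpha)$.

\textbf{Upper bound.} Fix $w>\Delta_T(\gamma,\gamma)$ and a feasible random band $J$ with mean width at most $w$. Let $\pi$ be its marginal law. Run RCI with this prior, $\delta=\varepsilon/8$ and $\mu=\delta\alpha/(4w)$. Note that $\gamma=\delta^2\alpha/8$, so $\gamma/\mu=\delta w/2$.

Apply \eqref{eq:DV} with $Q$ equal to the conditional law of $J$ given $r_{1:T}$. Since $\E\,\KL(Q\|\pi)=\MI(r_{1:T};J)$, we obtain $\E\,G(\mu)\le T(\mu w+2\gamma)$. Proposition~\ref{prop:pot} now gives
\[
(1-3\delta)\,\E\overline W+\frac{2w}\alpha\,\E m\le(1+\delta)w.
\]
Both terms on the left are nonnegative. Thus $\E m\le\alpha$ and $\E\overline W\le\frac{1+\delta}{1-3\delta}w\le(1+\varepsilon)w$. Let $w$ decrease to $\Delta_T(\gamma,\gamma)$.

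\textbf{The logarithmic gap.} Use independent blocks of length $k$. In each block draw $\tau$ uniformly from $\{0,\dots,k\}$ and set $x_i=\one\{i>\tau\}$ for $1\le i\le k$. The first law presents the $x_i$ in their natural order. In each block, output $\{0\}$ until the first miss and $\{1\}$ afterwards. This has width zero and at most one miss per block.

The second law presents the $x_i$ in a fixed order of decreasing $2$-adic valuation of $i$. Definition \eqref{eq:Delta} is invariant under permutations of time, so the two laws have the same $\Delta_T$. Before the indices of valuation $j$ are presented, $\tau$ is conditionally uniform on a set $\{a,\dots,a+2^{j+1}-1\}$ with $2^{j+1}\mid a$. Then $x_{a+2^j}$ is a fair coin, and the other values of valuation $j$ are already determined.

Each block therefore has $n$ rounds on which $r_t$ is a fair coin given the past. On such a round, $|C_t|+2\,\PP(\err_t=1\mid\text{past, seed})\ge1$. Summing gives $W_T^{\ind}(\alpha)+2\alpha\ge n/k$. \qed

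\subsection{Proof of Theorem \ref{thm:universal}}

Let $G_k$ and $\overline W_k$ be the quantities of Proposition~\ref{prop:pot} for block $k$. Call $a>0$ \emph{adequate} for block $k$ if $G_k(\mu)\le k(\mu a+3\gamma)$ for all $\mu>0$. Any number larger than an adequate one is adequate. For adequate $a$, \eqref{eq:pot} gives
\begin{equation}\label{eq:block}
(1-3\delta)\overline W_k+\frac{2w_k}\alpha\,m_k\le a+\tfrac32\delta w_k.
\end{equation}
If $w_k\ge a$, this implies $m_k\le\frac\alpha2(1+\frac3{16})\le2\alpha/3$. If $w_k<a$, then $w_ke^{m_k-\alpha}\le ea$. In either case,
\begin{equation}\label{eq:rec}
w_{k+1}\le\max\big\{ea,\ e^{-\alpha/3}w_k,\ 1/(k+1)\big\}.
\end{equation}
The constant bands in $\pi_k$ give the following criterion.
\begin{itemize}
\item[($*$)] If $[-M,M]$ misses at most $\gamma k$ rounds of block $k$ and $\log(2M(M+1))\le2\gamma k$, then $2M$ is adequate.
\end{itemize}

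\textbf{Part (i).} Block $k$ ends by time $k^2$, so its residuals are bounded by a polynomial in $k$. By ($*$), some polynomial in $k$ is adequate for all large $k$. Then \eqref{eq:rec} bounds $w_k$ above by a polynomial. Also $w_k\ge1/k$, so $|\log w_k|=O(\log(k+1))$. By \eqref{eq:scale}, $m_k-\alpha\le\log w_{k+1}-\log w_k$. Summation by parts gives
\[
\sum_{k=1}^Kk(m_k-\alpha)\le K\log w_{K+1}-\sum_{k=1}^K\log w_k=O(K\log K).
\]
At time $T$ there are $K=O(\sqrt T)$ complete blocks, and the incomplete block adds at most $K+1$ misses.

\textbf{Part (ii).} The ergodic theorem gives $|r_t|=O(t)$ almost surely, so (i) applies. A constant interval shows that $\Delta(\gamma,\gamma)<\infty$. Fix $w>\Delta(\gamma,\gamma)$, and call a block \emph{bad} if $w$ is not adequate for it.

\emph{Step 1: almost surely, the rounds in bad blocks have density zero.} Choose $n$ with $\Delta_n(\gamma,\gamma)<w$. Round a nearly optimal band to obtain a kernel $Q(\cdot\mid r_{1:n})$ on a finite set of rational bands. Approximate its marginal law by a rational law $p$ that is positive on this set. With $Q_t=Q(\cdot\mid r_{t:t+n-1})$, define
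\[
A_t=\frac1n\int\sum_{i=1}^n|J_i|\,dQ_t,\qquad
B_t=\frac1n\Big(\int\sum_{i=1}^n\one\{r_{t+i-1}\notin J_i\}\,dQ_t+\KL(Q_t\|p)\Big).
\]
These sequences are nonnegative, bounded, stationary and ergodic. If both approximations are fine enough, $\E A_1<w$ and $\E B_1<5\gamma/2$.

Restrict $\pi_k$ to the component $(n,j,p)$, and apply \eqref{eq:DV} with the product of the kernels $Q_t$ over its segments. This gives
\[
G_k(\mu)\le K_0+n\sum_{t\text{ starts a segment}}(\mu A_t+B_t).
\]
Here $K_0$ accounts for the prior mass of the component and for the unfilled rounds, and can be chosen independent of $k$, $j$ and $\mu$. Each round starts a segment for at most one $j$. Averaging over $j=0,\dots,n-1$ therefore yields
\[
G_k(\mu)\le K_0+\sum_{t\in\text{block }k}(\mu A_t+B_t).
\]
So a block with $k\ge2K_0/\gamma$ can be bad only if its average of $A_t$ exceeds $w$ or its average of $B_t$ exceeds $5\gamma/2$.

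Let $X_t$ denote $A_t-\E A_1$ or $B_t-\E B_1$, and let $X_t^{(\ell)}=\ell^{-1}(X_t+\dots+X_{t+\ell-1})$. On any block, $|\sum X_t|\le\sum|X_t^{(\ell)}|+2\ell\|X_1\|_\infty$. By the ergodic theorem, almost surely,
\[
\limsup_{K\to\infty}\frac2{K^2}\sum_{k\le K}\Big|\sum_{t\in\text{block }k}X_t\Big|\le\E|X_1^{(\ell)}|.
\]
The right side tends to zero as $\ell\to\infty$. For one of the two choices of $X$, each large bad block $k$ contributes at least a fixed positive multiple of $k$ to the sum. This proves Step 1.

\emph{Step 2: bad blocks have negligible cost.} Let $M_k=1+\lfloor(\gamma k)^{-1}\sum_{t\in\text{block }k}|r_t|\rfloor$. Almost surely $M_k=O(k)$. By Markov's inequality and ($*$), $2M_k$ is adequate for all large $k$. Put $N_k=2M_k\one\{\text{block $k$ is bad}\}$, so that $w+N_k$ is adequate for all large $k$. We have
\[
\sum_{k\le K}kN_k\le2\sum_{t\text{ in a bad block }k\le K}(1+|r_t|/\gamma)=o(K^2).
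\]
To see the last equality, split $|r_t|$ at a fixed level. Step 1 handles the bounded part. The ergodic theorem handles the remainder, whose mean tends to zero as the level grows.

Let $y_k=(w_k-ew)_+$. By \eqref{eq:rec}, $y_{k+1}\le e^{-\alpha/3}y_k+eN_k$ for large $k$. Summing this geometric recursion gives $\sum_{k\le K}ky_k=o(K^2)$. Finally, \eqref{eq:block} gives, for large $k$,
\[
(1-3\delta)\overline W_k\le w+N_k+\tfrac32\delta(ew+y_k).
\]
Multiply by $k$ and sum. Along block ends, the limit superior of the average width is at most $\frac{1+3e\delta/2}{1-3\delta}w\le(1+2\varepsilon)w$. Widths are nonnegative and the ratio of consecutive block ends tends to one, so the bound holds along all $T$. Let $w$ decrease to $\Delta(\gamma,\gamma)$ along a sequence. \qed

\subsection{Proof of Theorem \ref{thm:pinsker}}

We use two standard facts about $\Pi$ \citep{rokhlin,glasner}. First, the shifts $(\eta_t)$ of a finite-valued $\Pi$-measurable variable satisfy $\Ent(\eta_{1:T})=o(T)$. Second, for the shifts $(\xi_t)$ of any finite-valued function of the process, the remote past $\bigcap_k\sigma(\xi_t:t\le-k)$ is contained in $\Pi$ up to null sets.

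\textbf{Upper bounds.} Let $\mathcal G$ be $\Pi$ or $\mathcal F^-$, and assume $S(\mathcal G)<\infty$. The convex hull of the conditional support of $r_0$ is a $\mathcal G$-measurable interval that contains $r_0$ almost surely. For any $\tau>0$, rounding gives a finite-valued $\mathcal G$-measurable interval $J_0$ with $\E|J_0|\le S(\mathcal G)+\tau$ and $\PP(r_0\notin J_0)\le\tau$.

If $\mathcal G=\Pi$, the shifts of $J_0$ form a band with $\MI(r_{1:T};J)\le\Ent(J)=o(T)$. Thus $\Delta(\gamma,\gamma)\le S(\Pi)$ for every $\gamma>0$. Theorem~\ref{thm:law} with $\varepsilon\to0$ gives $W^{\ind}(\alpha)\le S(\Pi)$.

If $\mathcal G=\mathcal F^-$, then $J_0$ agrees, with probability arbitrarily close to one, with a function of finitely many past residuals that has the same finite range. Output the shifts of that function, using $[0,0]$ on the first few rounds. This gives $W^{\full}(\alpha)\le S(\mathcal F^-)$.

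\textbf{Reduction to a bounded loss.} Partition $\mathbb R$ into finitely many cells by the points $j2^{-n}$, $|j|\le4^n$. Let $\xi_t$ be the cell containing $r_t$. For $\Lambda>0$ and an interval $C$, define
\[
\phi(C,\xi)=\min(|C|,\Lambda)+\Lambda\one\{\xi\cap C=\emptyset\},\qquad
V(\mathcal G)=\E\inf_C\E[\phi(C,\xi_0)\mid\mathcal G].
\]
Then $0\le\phi\le2\Lambda$ and $\phi(C_t,\xi_t)\le|C_t|+\Lambda\,\err_t$. We claim that
\begin{equation}\label{eq:V}
\sup_{n,\Lambda}V(\mathcal G)\ge S(\mathcal G).
\end{equation}
Fix a realization of the conditional law and points $x<y$ of its support. For large $n$, there are cells of positive mass lying entirely within $2^{1-n}$ of $x$ and of $y$, respectively. An interval that meets both has width at least $y-x-2^{2-n}$. Any other interval pays $\Lambda$ times a fixed positive mass. Let $\Lambda\to\infty$ by monotone convergence, and then $n\to\infty$ by Fatou's lemma. This proves \eqref{eq:V}.

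\textbf{Lower bound for full feedback.} Since $C_t$ is a function of the past and the seed, $\E\phi(C_t,\xi_t)\ge V(\mathcal F^-)$. Hence $W^{\full}(\alpha)\ge V(\mathcal F^-)-\Lambda\alpha$. Let $\alpha\to0$ and use \eqref{eq:V}.

\textbf{Lower bound for indicator feedback.} Fix $n$, $\Lambda$ and $\tau>0$. Choose a finite-valued $\Pi$-measurable $\eta_0$ with $\Ent(\xi_0\mid\eta_0)\le\Ent(\xi_0\mid\Pi)+\tau$. By reverse martingale convergence and the second fact above, there is $k$ such that
\[
\Ent(\xi_0\mid\xi_t,\ t\le-k)\ge\Ent(\xi_0\mid\Pi)-\tau\ge\Ent(\xi_0\mid\eta_0)-2\tau.
\]
Take a feasible $\ind$ method, and let $A\subseteq\{1,\dots,T\}$ be a residue class modulo $k$. Proposition~\ref{prop:info} and the chain rule give
\begin{align*}
\sum_{t\in A}\Ent(\xi_t\mid C_t,\eta_t)&\ge\Ent(\xi_A\mid C_{1:T},\eta_{1:T})\ge\Ent(\xi_A)-TR_\alpha-\Ent(\eta_{1:T})\\
&\ge|A|\big(\Ent(\xi_0\mid\eta_0)-2\tau\big)-TR_\alpha-o(T).
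\end{align*}
Summing over the $k$ classes, we obtain, uniformly over methods,
\[
\frac1T\sum_{t=1}^T\MI(\xi_t;C_t\mid\eta_t)\le2\tau+kR_\alpha+o(1).
\]
Under the law that makes $\xi_t$ and $C_t$ conditionally independent given $\eta_t$, the mean of $\phi(C_t,\xi_t)$ is at least $V(\sigma(\eta_0))\ge V(\Pi)$. By Pinsker's inequality, the true mean differs from it by at most $\Lambda\sqrt{2\,\MI(\xi_t;C_t\mid\eta_t)}$. Averaging over $t$ and using concavity of the square root,
\[
W^{\ind}(\alpha)\ge V(\Pi)-\Lambda\alpha-\Lambda\sqrt{4\tau+2kR_\alpha}.
\]
Let $\alpha\to0$, then $\tau\to0$, and use \eqref{eq:V}. \qed

\subsection{Proof of Theorem \ref{thm:gauss}}

Let $\sigma_k^2=\operatorname{Var}(r_k\mid r_t,\ t\le0)$. The Kolmogorov--Szeg\H{o} formula states that $\sigma_1^2=\exp\langle\log f\rangle$, whatever the singular part. When $\sigma_1>0$, the Wold decomposition gives $\sigma_k^2\uparrow\langle f\rangle$ \citep[Sections 5.7--5.8]{brockwell}.

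Put $\rho=\langle\log(1+f/\lambda)\rangle$ and $y_t=r_t/\sqrt\lambda+N_t$, where the $N_t$ are independent standard normal variables, independent of $r$. By the same formula, the variance of $y_t$ given its infinite past is $e^\rho$. For a finite set of times $B$, let $\Sigma_B$ be the covariance matrix of $r_B$. The determinant $\det(\mathrm{Id}+\Sigma_B/\lambda)$ is the product of the successive conditional variances of $y_B$. Therefore
\begin{equation}\label{eq:det}
\log\det(\mathrm{Id}+\Sigma_B/\lambda)\ge\rho|B|,\qquad \frac1T\log\det(\mathrm{Id}+\Sigma_{1:T}/\lambda)\to\rho.
\end{equation}

\textbf{Part (i), upper bound.} Choose $\lambda$ so that $\rho=\gamma$. Let $s_t^2=\operatorname{Var}(r_t\mid y_{1:T})$ and $J_t=\E[r_t\mid y_{1:T}]\pm z_\gamma s_t$. Each $J_t$ misses with probability at most $\gamma$. By \eqref{eq:det},
\[
\MI(r_{1:T};J)\le\tfrac12\log\det(\mathrm{Id}+\Sigma_{1:T}/\lambda)\le\gamma T
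\]
for large $T$. If $\theta_i$ are the eigenvalues of $\Sigma_{1:T}$, then
\[
\sum_ts_t^2=\sum_i\frac{\lambda\theta_i}{\lambda+\theta_i}\le\lambda\sum_i\log(1+\theta_i/\lambda)=Tv(\gamma)+o(T).
\]
By the Cauchy--Schwarz inequality, $\Delta(\gamma,\gamma)\le2z_\gamma\sqrt{v(\gamma)}$. Apply Theorem~\ref{thm:law}.

\textbf{Part (i), lower bound.} Choose $\lambda$ so that $\rho=64R_\alpha$, and define $\kappa>0$ by $e^{-\kappa}+e^{-\rho/2}=e^{-\rho/4}$. Take a feasible $\ind$ method with mean width at most $w$, where $w>0$. For a fixed band $J$ with midpoints $c_t=(l_t+u_t)/2$, let
\[
A(J)=\{t:|J_t|\le2w\},\qquad \psi(r,J)=\sum_{t\in A(J)}\min\Big\{\frac{(r_t-c_t)^2}{2\lambda},\ \kappa\Big\}.
\]
A Gaussian integral and \eqref{eq:det} give, for every $B$,
\[
\E\exp\Big\{-\sum_{t\in B}\frac{(r_t-c_t)^2}{2\lambda}\Big\}\le\det(\mathrm{Id}+\Sigma_B/\lambda)^{-1/2}\le e^{-\rho|B|/2}.
\]
Use $e^{-\min(x,\kappa)}\le e^{-x}+e^{-\kappa}$ and expand the product over $A(J)$. This yields $\E e^{-\psi(r,J)}\le e^{-\rho|A(J)|/4}$.

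Now write $C=C_{1:T}$, and apply \eqref{eq:DV} with $\pi$ the law of $r_{1:T}$ and $Q$ its conditional law given $C$. Taking expectations and using Proposition~\ref{prop:info},
\[
\tfrac\rho4\,\E|A(C)|\le\E\psi(r,C)+TR_\alpha.
\]
Markov's inequality gives $\E|A(C)|\ge T/2$. On a covered round in $A(C)$ we have $(r_t-c_t)^2\le|C_t|^2/4\le w|C_t|/2$. Hence
\[
\frac\rho8\le\frac{w^2}{4\lambda}+\kappa\alpha+R_\alpha.
\]
Since $1-e^{-x}\ge x/(1+x)$ and $\rho\ge64\alpha$, we have $\kappa\le\rho/4+\log(1+4/\rho)\le\rho/4+\log(1/\alpha)$. As $\alpha\le1/4$, it follows that $\kappa\alpha\le\rho/16+R_\alpha$. Therefore $w^2/(4\lambda)\ge\rho/16-2R_\alpha=\rho/32$, that is, $w^2\ge v(64R_\alpha)/8$.

\textbf{Part (ii).} More feedback cannot increase the optimal width, so $W^{\miss}\le W^{\ind}$ and $W^{\full}\le W^{\cov}$. Since $v(\gamma)\le\langle f\rangle$ and $z_\gamma/z_\alpha\to1$ for fixed $\varepsilon$, part (i) gives $W^{\ind}(\alpha)\le(2+o(1))z_\alpha\sqrt{\langle f\rangle}$.

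Fix $k$ and apply Proposition~\ref{prop:horizon} with $p=\alpha\log(1/\alpha)$ and $x=2\sigma_kz_p$. Since $z_p/z_\alpha\to1$, we obtain $W^{\miss}(\alpha)\ge(2-o(1))z_\alpha\sigma_k$. Letting $k\to\infty$ proves the first pair of asymptotics. The case $k=1$ gives $W^{\full}(\alpha)\ge(2-o(1))z_\alpha\sigma_1$.

It remains to bound $W^{\cov}$ above. Let $\sigma^2=\operatorname{Var}(r_0)$. Let $\hat r_t$ be the conditional mean of $r_t$ given the preceding $n$ residuals, and let $\tau_n^2$ be its error variance, so that $\tau_n\downarrow\sigma_1$. If the last $n$ rounds were all covered, their residuals are known, and we output $\hat r_t\pm\tau_nz_{\alpha/2}$. Otherwise we output $0\pm\sigma z_{\alpha/2}$.

A miss implies $|r_t-\hat r_t|>\tau_nz_{\alpha/2}$ or $|r_t|>\sigma z_{\alpha/2}$, so it has probability at most $\alpha$. For $t>n$, the second rule is therefore used with probability at most $n\alpha$. Thus $W^{\cov}(\alpha)\le2z_{\alpha/2}(\tau_n+n\alpha\sigma)$. Divide by $z_\alpha$, let $\alpha\to0$, and then let $n\to\infty$. \qed

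\subsection{Proof of Theorem \ref{thm:fbm}}

\textbf{Lower bounds.} In the moving-average representation of \citet{mandelbrot}, $r_t$ is the sum of a term determined by the driving noise up to time $t-k$ and a constant multiple of $\int_{t-k}^t(t-s)^{H-1/2}\,dB_s$. Hence $\operatorname{Var}(r_t\mid r_{1:t-k})\ge c_H^2k^{2H}$ for some $c_H>0$.

Proposition~\ref{prop:horizon} with $k=\lfloor1/(8\alpha)\rfloor$, $p=1/2$ and $x=2z_{1/2}c_Hk^H$ gives $W^{\miss}(\alpha)\ge z_{1/2}c_Hk^H$. With $k=1$, $p=4\alpha$ and $x=2c_Hz_{4\alpha}$, it gives $W^{\full}(\alpha)\ge c_Hz_{4\alpha}$.

\textbf{Upper bound for indicator feedback.} Divide time into segments of length $k$. On segment $j$ use the interval $[k^Ha_j,\ k^Ha'_j]$, where
\[
a_j=\lfloor k^{-H}\min r_t\rfloor,\qquad a'_j=\lceil k^{-H}\max r_t\rceil,
\]
and the extrema are over that segment. Put $a_0=0$. This band never misses.

The process is self-similar with stationary increments, and its range on $[0,2]$ has finite mean. So $\E|a_j-a_{j-1}|$ and $\E(a'_j-a_j)$ are bounded by a constant $K$ that depends only on $H$. An integer variable with mean absolute value at most $K$ has entropy bounded in terms of $K$. The band therefore has entropy at most $K'\lceil T/k\rceil$, for some $K'$ depending only on $H$, and mean width at most $Kk^H$.

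Take $\varepsilon=1$ and $k=\lceil2K'/\gamma\rceil$. Then $\Delta(\gamma,\gamma)\le Kk^H$, and Theorem~\ref{thm:law} gives $W^{\ind}(\alpha)=O(\alpha^{-H})$.

\textbf{Upper bound for feedback on covered rounds.} Let $t-g_t$ be the last covered round before $t$, counting round $0$ as covered. When $g_t=g$, output $r_{t-g}\pm g^Hz_{\alpha2^{-g}}$. Then
\[
\PP(g_t=g,\ \err_t=1)\le\PP\big(|r_t-r_{t-g}|>g^Hz_{\alpha2^{-g}}\big)=\alpha2^{-g}.
\]
Summing over $g\ge1$ gives $\PP(\err_t=1)\le\alpha$. For $g\ge2$, the event $g_t=g$ requires $g_{t-1}=g-1$ and a miss at time $t-1$. Thus $\PP(g_t=g)\le2^{1-g}$ for every $g\ge1$. Using $z_p\le\sqrt{2\log(2/p)}$,
\[
\E|C_t|\le2\sum_{g\ge1}2^{1-g}g^Hz_{\alpha2^{-g}}=O\big(\sqrt{\log(1/\alpha)}\big).
\]
The inequalities $W^{\miss}\le W^{\ind}$ and $W^{\full}\le W^{\cov}$ complete the proof. \qed

\end{document}
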